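# Accelerating Distributed GTD: A Cubic Trade-off for Self-Stabilizing Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how far the primal-dual distributed gradient temporal-difference (DGTD) algorithm of Lee, Yoon and Hovakimyan can be accelerated while keeping two of its properties: the limit of the estimate does not depend on the initial state, and the state stays bounded. We consider time-invariant differentiable algorithms that satisfy a local, uniform version of these properties, with identical agents that treat their neighbors symmetrically. The gains may be tuned to the network. For a one-state Markov decision process on a ring of $N$ agents, constant-step DGTD asymptotically needs $\Theta(N^4)$ iterations per digit of accuracy. We prove that if the full state of a single agent settles in time $\tau$, then every such algorithm needs $\Omega(N^3/\tau^2)$. Here the memory and the number of communication rounds per iteration are fixed, and $\tau$ is at most a small multiple of $N$. We also construct an algorithm with eleven variables per agent that attains this bound for every such $\tau\ge2$.

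## I. Introduction

Our aim is to determine how much the dependence of DGTD [1] on the network size can be improved. In the setting of [1], each agent receives a private reward and communicates with its neighbors in order to learn the value function of the average reward. DGTD combines GTD [2] with the primal-dual dynamics of Wang and Elia [3]. Its mean dynamics reach the correct estimate from every initial state, and all variables remain bounded. We call this behavior self-stabilization. Whether DGTD improves on consensus-based algorithms was left open in [1].

Finite-time upper bounds for primal-dual policy evaluation were obtained in [4], [5]. Those in [5] involve the square of the spectral gap, which is of order $N^{-4}$ on a ring. Self-stabilization has also been studied in dynamic average consensus [6]. Van Scoy, Freeman and Lynch [7] designed internally stable estimators that are robust to initial conditions, and optimized their worst-case rate over a known spectral interval. Donato Ridgley, Freeman and Lynch [8] described a qualitative conflict between robustness and internal stability for methods that use one Laplacian.

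The closest lower bound that we know is due to Olshevsky and Tsitsiklis [9]. They proved an $\Omega(N^2)$ bound for differentiable averaging rules with one scalar state per agent, and asked what extra variables can achieve. With extra variables, a known bound on $N$ and a prescribed initialization, linear time is possible [10].

The main contribution of this paper is a sharp trade-off between the convergence time $T$ on a ring and the time $\tau$ in which the state of a single agent settles:
$$T\tau^2\asymp N^3 .$$
It holds for the self-stabilizing algorithms defined in Section IV, with a fixed memory of at least eleven variables, a fixed number of rounds per iteration, and $2\le\tau\le cN$. The lower bound allows nonlinear updates and arbitrarily large gains that depend on $N$. Within this class, the trade-off has three consequences.

1. DGTD can be accelerated by a factor of order $N$, and no more, while $\tau$ stays bounded.
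2. To match the $N^2$ time of plain consensus, $\tau$ of order $\sqrt N$ is necessary and sufficient.
3. If one algorithm must serve all rings of size at most $N$, its optimal worst-case loss in settling time against algorithms tuned to each size is $\Theta(N^{2/3})$.

We borrow the linearization step from [9]. The use of characteristic roots to bound stationary methods appears in [11], and we use a power-sum inequality of Turán [12]. The construction uses momentum [13] and polynomial filtering [14].

## II. Preliminaries

### A. Notation

The norm is Euclidean, $\mathbf 1$ is the all-ones vector, $\operatorname{spr}(X)$ is the spectral radius, and $x^+$ is the next iterate. Unless a dependence is stated, $c$ and $C$ are positive absolute constants that may change between occurrences. The *settling time* of a matrix with spectral radius at most one is the least $S\in[1,\infty]$ such that every eigenvalue other than $1$ has modulus at most $1-1/S$.

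### B. Graph theory

All graphs are connected and undirected, and $L$ is the Laplacian. The ring with $n\ge3$ nodes is $\mathcal C_n$. Its Laplacian eigenvalues are $\lambda(2\pi j/n)$, $j\in\mathbb Z$, where
$$\lambda(\omega):=2-2\cos\omega=4\sin^2(\omega/2).$$

## III. Distributed reinforcement learning overview

Consider $n$ agents and an ergodic Markov chain with transition matrix $P$. Let $D$ be the diagonal matrix of its stationary distribution, $\Phi$ a feature matrix of full column rank, and $\gamma\in(0,1)$ the discount factor. Agent $i$ has reward $r_i$. The solutions of the local and global projected Bellman equations are
$$y_i=\big(\Phi^TD(I-\gamma P)\Phi\big)^{-1}\Phi^TDr_i,\qquad w^*=\frac1n\sum_i y_i .$$

Our lower bound uses only the instance with one state and $\Phi=1$, where $y_i=r_i/(1-\gamma)$ and sampling produces no noise. On this instance, DGTD with a constant step $\alpha$ and no projection is
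$$
\begin{aligned}
\theta^+&=\theta-\alpha\big(\theta+(1-\gamma)(w-y)\big),& v^+&=v-\alpha(v-Lw),\\
w^+&=w+\alpha\big((1-\gamma)\theta-Lv-L\mu\big),& \mu^+&=\mu+\alpha Lw .
\end{aligned}\tag{1}
$$
Vectors without an agent index are stacked over the agents.

## IV. Self-stabilizing algorithms

A *rule with memory $m$ and $h$ rounds* acts on a ring as follows. Agent $i$ stores $x_i\in\mathbb R^m$. An iteration starts from $u_i=(x_i,y_i)$ and performs the synchronous updates
$$u_i\leftarrow f_l(u_i,u_{i-1},u_{i+1}),\qquad l=1,\dots,h .$$
The final $u_i$ consists of the next state $x_i^+$ and the current estimate $w_i$. The intermediate dimensions are unrestricted. Every rule is required to satisfy the following.

**Assumption 1.** The maps $f_l$ do not depend on the agent or the iteration, and they are symmetric in their last two arguments. When $y=0$, the state $x=0$ is a fixed point. Each map is differentiable at the point where it is evaluated in that run.

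Any common equilibrium can be translated to $x=0$. The maps may depend on $\gamma$ and on a design parameter $N$.

**Assumption 2 (self-stabilization on a graph $\mathcal G$).** There are $K<\infty$ and $e_k\to0$ such that, for all $(x_0,y)$ in a neighborhood of the origin and all $k$,
$$\|x_k\|\le K\|(x_0,y)\|,\qquad \|w_k-w^*\mathbf 1\|\le e_k\|(x_0,y)\| .\tag{2}$$

The neighborhood, $K$ and $e_k$ may depend arbitrarily on $\mathcal G$. We use three measures of time.

- The *convergence time* $T(\mathcal G)$ is defined, for the initial state $x_0=0$, by
$$1-\frac1{T(\mathcal G)}=\limsup_{k\to\infty}\Big(\limsup_{y\to0}\frac{\|w_k-w^*\mathbf 1\|}{\|y\|}\Big)^{1/k}.$$
Thus any error bound $K'(1-1/T')^k\|y\|$ must have $T'\ge T(\mathcal G)$, however large $K'$ is.
- The *network settling time* $S(\mathcal G)$ is the settling time of the Jacobian of $x\mapsto x^+$ at the origin.
- The *single-agent settling time* $S_0$ is the same quantity when all agents are restricted to a common state. It does not depend on $n$. For (1), these are the dynamics of an isolated agent.

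Appendix A shows that $S(\mathcal G)\ge\max\{T(\mathcal G),S_0\}$.

**Problem 1.** How small can $T(\mathcal C_N)$ be for a self-stabilizing rule with $S_0\le\tau$?

**Remark 1.** The time $S_0$ concerns all stored variables, including auxiliary ones. A rule with large $S_0$ settles slowly on every network, even on the smallest ring.

## V. A cubic trade-off for distributed GTD

We first give the lower bound. In part (a) the designer knows the size up to a factor of two. In part (b) the designer knows the graph exactly.

**Proposition 1 (Lower bound).** Consider a rule with memory $m$, $h$ rounds and $S_0\le\tau$.

(a) If $N\ge Cm^4h\tau$ and the rule is self-stabilizing on every $\mathcal C_n$ with $N/2\le n\le N$, then
$$\max_{N/2\le n\le N}T(\mathcal C_n)\ge\frac{c\,N^3}{m^8h^3\tau^2}.$$

(b) If $N\ge Cm^7h^2\tau$ and the rule is self-stabilizing on $\mathcal C_N$, then
$$T(\mathcal C_N)\ge\frac{c\,N^3}{m^{17}h^6\tau^2}.$$

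*Proof.* See Appendices A–C. ∎

The exponent arises as follows. For a small Laplacian eigenvalue $\lambda$, boundedness forces the poles near $1$ to have the form $1+\lambda\nu(\lambda)$. The two requirements in (2) together force $\nu(0)=0$ for one of them. Stability on the rest of the spectrum then limits the decay that $\nu$ can provide to order $\sqrt\lambda$. The resulting rate is of order $\lambda^{3/2}$ at best.

Algorithm 1 attains this rate. It uses a symmetric matrix $W$ with $0\preceq W\preceq I$ and $\ker W=\operatorname{span}(\mathbf 1)$. On any graph with degrees at most $\Delta$ one may take $W=L/(2\Delta)$, and the definitions of the three times apply unchanged.

> **Algorithm 1 (Accelerated self-stabilizing rule)**
>
> Choose $\tau\ge2$ and $\kappa\in(0,1]$. Set $\beta=1-1/\tau$ and $\varepsilon=\big(\beta\kappa/(\tau^{-2}+\beta\kappa)\big)^{1/2}$. Let $\delta>0$ be a sufficiently small absolute constant.
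>
> Initialize $\mu,\psi$ and $a^{(l)},\tilde a^{(l)},o^{(l)}$, $l=1,2,3$, arbitrarily, and repeat:
>
> 1. Output $w=y-o^{(1)}$. Set $u^{(1)}=\mu$, $u^{(2)}=\psi$ and $u^{(3)}=w-o^{(2)}$.
> 2. For each $l$, with the superscript omitted, compute
> $$a^+=2\beta a-\beta^2\tilde a+\beta W(u-a),\qquad \tilde a^+=a,\qquad o^+=\beta o+\tilde a/\tau .$$
> 3. Compute $\mu^+=\mu+(\delta/\tau)\,o^{(2)}$ and $\psi^+=\psi+(\delta/\tau)\big(o^{(3)}-\varepsilon o^{(2)}\big)$.

The variable $\mu$ plays the role of the multiplier in (1), and $\psi$ is its momentum. Step 2 replaces multiplication by $L$ with a filter whose settling time is $\tau$.

**Proposition 2 (Matching upper bound).** Algorithm 1 satisfies (2) globally and has $S_0=\tau$. If the smallest positive eigenvalue $\ell_2$ of $W$ is at least $\kappa$, then
$$T(\mathcal G)\le S(\mathcal G)\le C\Big(\tau+\frac1{\tau^2\ell_2\sqrt\kappa}\Big).\tag{3}$$
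In particular, there are rules with $m=11$ and $S_0=\tau$ such that, for all $3\le n\le N$:

(a) with one round, $S(\mathcal C_n)\le C(\tau+n^2N/\tau^2)$;

(b) with $h\le N/\tau$ rounds, $S(\mathcal C_n)\le CN^3/(h^3\tau^2)$.

*Proof.* See Appendix D. ∎

Hence Proposition 1(a) is sharp simultaneously in $N$, $h$ and $\tau$.

**Remark 2.** For a general Markov chain, each agent can run single-agent GTD on its own reward and use the current estimate in place of $y_i$, coordinate by coordinate. On every sample path on which the local estimates converge to $y_i$, all variables of Algorithm 1 converge and $w\to\mathbf 1\otimes w^*$. Indeed, by Appendix D the disagreement modes are Schur stable, and the input does not affect the state of the consensus mode.

The two bounds also determine the cost of not knowing the network size.

**Proposition 3.** Fix $m\ge11$ and $h\ge1$, and let the implied constants depend on them. Among rules that are self-stabilizing on $\mathcal C_n$, the infimum of $S(\mathcal C_n)$ is $\Theta(n)$. Among rules that are self-stabilizing on all of $\mathcal C_3,\dots,\mathcal C_N$,
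$$\inf\ \max_{3\le n\le N}\frac{S(\mathcal C_n)}{n}=\Theta(N^{2/3}).$$

*Proof.* The upper bounds follow from Proposition 2(a), with $\tau=N=n$ and with $\tau=N^{2/3}$, respectively. For the lower bounds we may assume that the sizes are large, since $S\ge1$.

For the first, put $\tau=n/(Cm^7h^2)$. Either $S(\mathcal C_n)\ge S_0>\tau$, or Proposition 1(b) gives $S(\mathcal C_n)=\Omega(n)$. For the second, put $\tau=N^{2/3}$. Either $S(\mathcal C_3)\ge S_0>N^{2/3}$, or Proposition 1(a) gives $S(\mathcal C_n)=\Omega(N^{5/3})$ for some $n\le N$. ∎

## VI. Examples

**Example 1 (DGTD).** The rule (1) has $m=4$ and $h=1$. Put $b=1-\gamma$ and $s=(z-1)/\alpha$. On an eigenvector of $L$ with eigenvalue $\lambda$, the transfer function from $y$ to $w$ is
$$\frac{b^2s}{s^3+s^2+(b^2+2\lambda^2)s+\lambda^2}.$$
The Jacobian eigenvalues are $1+\alpha s$, where $s=-1$ or $s$ is a root of the denominator. The denominator is Hurwitz for $\lambda>0$. At $\lambda=0$, the variable $\mu$ is constant and decoupled, and the other roots have negative real parts. The root near zero is real, equals $-\lambda^2/b^2+O(\lambda^4)$, and is not cancelled when $\lambda>0$.

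By compactness of $[0,4]$, every sufficiently small fixed $\alpha$ therefore gives a rule that is self-stabilizing on all rings, with $S_0<\infty$ independent of $N$ and
$$T(\mathcal C_N)\sim\frac{(1-\gamma)^2}{16\pi^4\alpha}\,N^4 .$$
With $S_0$ of the same order, the optimum is $\Theta(N^3)$.

**Example 2 (The assumptions are needed).** Each of the following schemes satisfies $w^+=(I-L/4)w$ on a ring. Each therefore has $T(\mathcal C_N)=\Theta(N^2)$, although $S_0=1$.

- The scheme $w=y-x$, $x^+=x+Lw/4$ has bounded states, but its limit depends on $x_0$.
- The scheme $w=y-Lx/4$, $x^+=x+w$ has the correct limit from every $x_0$, but $x$ grows linearly when $w^*\ne0$.
- The scheme $w_i=y_i-\sum_{j\sim i}(x_{ij}-x_{ji})$, $x_{ij}^+=x_{ij}+(w_i-w_j)/8$ satisfies (2), but it requires agents to tell their neighbors apart.

The first two are the two orderings of integrator and Laplacian discussed in [6], [8]. The third is a form of flow updating [15].

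## VII. Conclusion

For self-stabilizing rules with fixed memory and communication, we obtained matching bounds of order $N^3/\tau^2$ on rings. They place constant-step DGTD a factor of order $N$ from the optimum at its own single-agent settling time. The bounds concern asymptotic rates. They do not cover aperiodic step sizes, randomized rules, or rules that are nondifferentiable at equilibrium. We do not claim that the powers of $m$, or the power of $h$ in Proposition 1(b), are optimal.

## Appendix A. Linearization

By symmetry, the derivatives of $f_l$ with respect to the two neighbors agree. Each linearized round is therefore affine in $L$. On an eigenvector with eigenvalue $\lambda$, the linearized rule is
$$x^+=A(\lambda)x+\mathbf b(\lambda)y,\qquad w=\mathbf c(\lambda)x+\mathbf d(\lambda)y .$$
The entries are polynomials of degree at most $h$ that do not depend on the ring. The settling time of $A(0)$ is $S_0$. Define
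$$g_k(\lambda)=\mathbf d+\sum_{j<k}\mathbf cA^j\mathbf b,\qquad H_\lambda(z)=\mathbf d+\mathbf c(zI-A)^{-1}\mathbf b ,$$
so that
$$\sum_{k\ge0}g_k(\lambda)z^{-k}=\frac{z}{z-1}H_\lambda(z).\tag{4}$$

**Lemma 1.** Let the rule be self-stabilizing on $\mathcal C_n$, and let $\lambda$ be a Laplacian eigenvalue of $\mathcal C_n$.

1. $\operatorname{spr}A(\lambda)\le1$.
2. As $z\downarrow1$, $H_\lambda(z)$ tends to $1$ if $\lambda=0$ and to $0$ otherwise.
3. If $\lambda\neq0$, every pole of $H_\lambda$ has modulus at most $1-1/T(\mathcal C_n)$.
4. The spectral projector $\Pi$ of $A(0)$ at $1$, possibly zero, satisfies $A(0)\Pi=\Pi$, $\Pi\mathbf b(0)=0$ and $\mathbf c(0)\Pi=0$.

*Proof.* For each fixed $k$, the inequalities (2) pass to the derivative at the origin. Hence $A^k$ and $\sum_{j<k}A^j\mathbf b$ are bounded, $\mathbf cA^k\to0$, and $g_k(\lambda)$ tends to $1$ for $\lambda=0$ and to $0$ otherwise. This gives item 1, and item 2 follows from (4) and Abel's theorem.

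For $\lambda\ne0$, the definition of $T$ gives $\limsup_k|g_k(\lambda)|^{1/k}\le1-1/T(\mathcal C_n)$. With (4), this gives item 3.

At $\lambda=0$, bounded powers exclude a Jordan block at $1$. Moreover, $\Pi\sum_{j<k}A^j\mathbf b=k\Pi\mathbf b$ is bounded, and $\mathbf c\Pi=\mathbf cA^k\Pi\to0$. This gives item 4. ∎

The Jacobian on the ring is similar to the direct sum of the $A(\lambda)$, so $S\ge S_0$. Each sequence $g_k(\lambda)-\lim_jg_j(\lambda)$ tends to zero and has a rational generating function. Its poles are therefore eigenvalues of $A(\lambda)$ other than $1$, so $S\ge T$.

We also need to control pole-zero cancellations. Let $\chi(z,\lambda)=\det(zI-A(\lambda))$. Then
$$\chi H_\lambda=\det\begin{bmatrix}zI-A&-\mathbf b\\ \mathbf c&\mathbf d\end{bmatrix}.$$
Cancel common factors in $\mathbb C[z,\lambda]$ to write $H_\lambda(z)=p(z,\lambda)/q(z,\lambda)$, where $q$ divides $\chi$ and is monic in $z$. Both polynomials have degree at most $m$ in $z$. Their degrees in $\lambda$ are at most $(m+1)h$ and $mh$, respectively. Their resultant in $z$ is thus a nonzero polynomial of degree at most $3m^2h$. Its zero set $Z$ satisfies
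$$|Z|\le3m^2h,\quad\text{and for }\lambda\notin Z\text{ every root of }q(\cdot,\lambda)\text{ is a pole of }H_\lambda.\tag{5}$$

## Appendix B. Two auxiliary inequalities

The first is a weak form of Turán's inequality [12].

**Lemma 2.** If one of at most $m$ complex numbers $\zeta_i$ equals $1$, then $|\sum_i\zeta_i^j|\ge1/(2m)$ for some $1\le j\le m$.

*Proof.* Put $s_j=\sum_i\zeta_i^j$. The polynomial $\prod_i(1-\zeta_ix)$ agrees with $\exp(-\sum_{j\le m}s_jx^j/j)$ through degree $m$. If all $|s_j|<1/(2m)$, the moduli of its nonconstant coefficients sum to at most $e^{1/2}-1<1$. It then cannot vanish at $x=1$. ∎

**Lemma 3.** Let $J\ge1$ and $Q\ge1$ be integers, and let $f$ be analytic on $|x|\le4J$. Then
$$|f(0)|\le\sum_{1\le|j|\le J}\min\Big\{1,\Big(\frac{4Q}{|j|}\Big)^Q\Big\}|f(j)|+e^{-J}\max_{|x|=4J}|f(x)| .$$

*Proof.* Apply the residue theorem on $|x|=4J$ to
$$\frac{f(x)}{x\prod_{j=1}^J(1-x^2/j^2)}\left(\frac{\sin(x/(4Q))}{x/(4Q)}\right)^Q .$$
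On this circle the last factor has modulus at most $e^J$, and the product has modulus at least $15^J$. The sum of the residues therefore has modulus at most $e^{-J}\max|f|$.

The residue at $0$ is $f(0)$. At a nonzero integer $j$, the denominator contributes a factor of modulus $(J!)^2/((J-j)!(J+j)!)\le1$, and the last factor has modulus at most $\min\{1,(4Q/|j|)^Q\}$. ∎

## Appendix C. Proof of Proposition 1

In Lemmas 4–6, the rule is self-stabilizing on $\mathcal C_n$, $S_0\le\tau$, and $n\ge Cm^4h\tau$ with $C$ sufficiently large. Set
$$\varrho=\frac1{4m\tau},\qquad \bar\lambda=\Big(\frac{\varrho}{4mh}\Big)^2,\qquad \lambda_0=\frac{10^{-4}\bar\lambda}{m}=\frac{c}{m^5h^2\tau^2}.$$
The first lemma separates the eigenvalues near $1$ from the others, on a disc whose radius does not depend on the gains.

**Lemma 4.** For complex $\lambda$ with $|\lambda|\le\lambda_0$, the matrix $A(\lambda)$ has no eigenvalue on the circle $|z-1|=\varrho$.

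*Proof.* **Step 1: the spectral radius at complex $\lambda$.** The trigonometric polynomial $\operatorname{tr}A(\lambda(\omega))^k$ has degree at most $hk$. By Lemma 1, it is bounded by $m$ at the points $2\pi j/n$. Let $B$ be its maximum modulus on $\mathbb R$. Bernstein's inequality bounds its derivative by $hkB$, so $B\le m+\pi hkB/n$. Hence $B\le2m$ when $hk\le n/(2\pi)$.

At complex $\omega$, its modulus is at most $Be^{hk|\operatorname{Im}\omega|}$. Also $|\operatorname{Im}\omega|\le2|\sin(\omega/2)|=|\lambda(\omega)|^{1/2}$. Thus
$$|\operatorname{tr}A(\lambda)^k|\le2m\,e^{hk\sqrt{|\lambda|}}\qquad\text{for }\lambda\in\mathbb C,\ k\le n/(2\pi h).$$

Let $k_0=\lfloor n/(2\pi hm)\rfloor\ge32m^3\tau$. Let $z_i$ be the eigenvalues of $A(\lambda)$, with $z_1$ of largest modulus. If $z_1\ne0$, Lemma 2 applied to the numbers $(z_i/z_1)^{k_0}$ gives
$$\log\operatorname{spr}A(\lambda)\le h\sqrt{|\lambda|}+\frac{\log(4m^2)}{k_0}.$$
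For $|\lambda|\le\bar\lambda$ the right side is at most $\varrho/(2m)$. Therefore $\operatorname{spr}A(\lambda)<R:=1+\varrho/m$ on this disc.

**Step 2: the region $|z|\ge R$.** For such $z$, the function $\varphi(\lambda)=\operatorname{tr}\operatorname{Log}(I-A(\lambda)/z)$ is analytic on $|\lambda|\le\bar\lambda$, and $|\operatorname{Im}\varphi|\le m\pi/2$. The Borel–Carathéodory inequality gives
$$|\varphi(\lambda)-\varphi(0)|\le\frac{2\pi m|\lambda|}{\bar\lambda-|\lambda|}.$$
Fix $|\lambda|\le\lambda_0$ and put $E(z)=\chi(z,\lambda)/\chi(z,0)-1$. It follows that $|E(z)|\le10^{-3}$ for $|z|\ge R$.

**Step 3: the rest of the circle.** Define
$$\mathcal B(z)=\prod_\zeta\frac{R(z-\zeta)}{R^2-\bar\zeta z},$$
where $\zeta$ runs over the eigenvalues of $A(0)$ with multiplicity. Then $E\mathcal B$ is analytic on $|z|\le R$, and $|\mathcal B|=1$ on the boundary. Thus $|E|\le10^{-3}/|\mathcal B|$ inside. Each factor satisfies
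$$\left|\frac{R^2-\bar\zeta z}{R(z-\zeta)}\right|^2=1+\frac{(R^2-|\zeta|^2)(R^2-|z|^2)}{R^2|z-\zeta|^2}\le1+\frac{4(R-|\zeta|)(R-|z|)}{|z-\zeta|^2}.$$

Let $|z-1|=\varrho$ and $|z|<R$, so that $R-|z|\le2\varrho$. For $\zeta=1$, the last fraction is at most $8/m$. For the other eigenvalues, $|\zeta|\le1-1/\tau$ gives $|z-\zeta|\ge3m\varrho$ and $R-|\zeta|\le2\varrho+|z-\zeta|\le2|z-\zeta|$. The fraction is then at most $16/(3m)$.

Hence $1/|\mathcal B(z)|\le e^4$. Together with Step 2, this gives $|E|<1$ on the whole circle, so $\chi(\cdot,\lambda)$ has no zero there. ∎

By Lemma 4, the number of roots of $q(\cdot,\lambda)$ in $|z-1|<\varrho$ is constant on $|\lambda|\le\lambda_0$. For $\lambda\ne0$, write these roots as $1+\lambda\nu_i(\lambda)$.

**Lemma 5.** The coefficients of $\prod_i(\nu-\nu_i(\lambda))$ extend analytically to $|\lambda|\le\lambda_0$. At $\lambda=0$, one of the roots $\nu_i(0)$ is zero.

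*Proof.* Let $\Pi(\lambda)$ be the spectral projector of $A(\lambda)$ for the disc $|z-1|<\varrho$. It is analytic in $\lambda$. For small $\lambda$, change coordinates by the invertible matrix $\Pi(\lambda)\Pi+(I-\Pi(\lambda))(I-\Pi)$. By Lemma 1(4), the system becomes
$$A=\begin{bmatrix}I+\lambda M&0\\0&F\end{bmatrix},\qquad \mathbf b=\begin{bmatrix}\lambda\mathbf b_1\\ \mathbf b_2\end{bmatrix},\qquad \mathbf c=\begin{bmatrix}\lambda\mathbf c_1&\mathbf c_2\end{bmatrix},$$
where all blocks are analytic and $F$ has no eigenvalue in the disc.

The $\nu_i(\lambda)$ are thus eigenvalues of $M(\lambda)$, and they are bounded near $0$. Their elementary symmetric functions are analytic on the punctured disc by Lemma 4 and the argument principle. Boundedness removes the singularity at $0$.

By Lemma 1(2), $p(1,\lambda)$ vanishes at the $\lfloor n/2\rfloor>(m+1)h$ distinct nonzero Laplacian eigenvalues. Hence $p(1,\cdot)\equiv0$.

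Suppose that no $\nu_i(0)$ is zero. Choose $r>0$ smaller than every $|\nu_i(0)|$, such that $M(0)$ has no eigenvalue of modulus $r$. For small $\lambda\ne0$, the function $\nu\mapsto H_\lambda(1+\lambda\nu)$ is analytic on $|\nu|\le r$ and vanishes at $\nu=0$. On $|\nu|=r$ it equals
$$\mathbf d+\mathbf c_2\big((1+\lambda\nu)I-F\big)^{-1}\mathbf b_2+\lambda\,\mathbf c_1(\nu I-M)^{-1}\mathbf b_1 .$$
As $\lambda\to0$, this tends uniformly to $\lim_{z\downarrow1}H_0(z)=1$. That contradicts the mean value property. ∎

Set $Q=\lceil\log_2(256m^2)\rceil$ and $J_0=8Q$.

**Lemma 6.** Let $\omega$ be a positive multiple of $2\pi/n$ with $1/\omega\ge Cm^4h\tau$. If $\lambda(j\omega)\notin Z$ for $1\le j\le J_0$, then
$$T(\mathcal C_n)\ge\frac{c}{m^8h^3\tau^2\omega^3}.$$

*Proof.* Put
$$J=\Big\lfloor\frac{\sqrt{\lambda_0}}{8\omega}\Big\rfloor,\qquad V=\frac{\varrho}{\lambda_0},\qquad t_0=\frac{J}{2mV}.$$
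The hypothesis on $\omega$ gives $J\ge J_0$.

By Lemma 5, $G_t(\lambda)=\sum_ie^{t\nu_i(\lambda)}$ is analytic on $|\lambda|\le\lambda_0$. On the boundary $|\nu_i|\le V$, so $|G_t|\le me^{tV}$ on the whole disc. Lemmas 5 and 2 provide $t\in\{t_0,2t_0,\dots,mt_0\}$ with $|G_t(0)|\ge1/(2m)$. Note that $tV\le J/2$.

Let $f(x)=G_t(\lambda(\omega x))$. It is analytic on $|x|\le4J$, because $|\lambda(\omega x)|\le2|\omega x|^2\le\lambda_0$ there. For $1\le|j|\le J$, the number $\lambda(j\omega)$ is a positive Laplacian eigenvalue. Lemma 1(1) gives $\operatorname{Re}\nu_i\le0$ at these points, so $|f(j)|\le m$.

Since $\sum_{|j|>8Q}(4Q/|j|)^Q\le32\cdot2^{-Q}$, Lemma 3 yields
$$\frac1{2m}\le\sum_{1\le|j|\le J_0}|f(j)|+32m\,2^{-Q}+me^{-J/2}.$$
Each of the last two terms is at most $1/(8m)$. The first sum involves at most $2mJ_0$ exponentials. Hence, for some $1\le j\le J_0$, a root $\nu$ at $\lambda=\lambda(j\omega)$ satisfies
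$$e^{t\operatorname{Re}\nu}\ge\frac1{8m^2J_0}\ge e^{-J_0}.$$

By (5), $z=1+\lambda\nu$ is a pole of $H_\lambda$. Lemma 1(3), together with $\lambda\le J_0^2\omega^2$ and $J\ge\sqrt{\lambda_0}/(16\omega)$, gives
$$\frac1{T(\mathcal C_n)}\le1-\operatorname{Re}z\le\frac{J_0^3\omega^2}{t_0}\le\frac{8J_0^3\omega^3}{\tau\lambda_0^{3/2}}.$$
The claim follows from the value of $\lambda_0$ and from $J_0^3\le C\sqrt m$. ∎

**Proof of Proposition 1.** For (a), take $\omega=2\pi/n$ with $N/2\le n\le N$. For each $j\le J_0$, the map $n\mapsto\lambda(2\pi j/n)$ is injective on this range. By (5), at most $3m^2hJ_0<N/2$ sizes violate the condition on $Z$ in Lemma 6. Apply the lemma to any other size.

For (b), take $n=N$ and $\omega=2\pi s/N$ with $1\le s\le3m^2hJ_0+1\le Cm^3h$. The same count provides an admissible $s$. The assumption $N\ge Cm^7h^2\tau$ ensures that $1/\omega$ is large enough, and Lemma 6 gives the bound. ∎

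## Appendix D. Proof of Proposition 2

Put $\eta=1/\tau$, and consider an eigenvalue $\ell$ of $W$.

**The consensus mode.** If $\ell=0$, the filters in Step 2 receive no input and all their eigenvalues equal $\beta$. Their states decay geometrically. Hence $\mu$ and $\psi$ converge, $w\to y$, and $S_0=\tau$.

**The filter.** Let $0<\ell\le1$. The transfer function from $u$ to $o$ is
$$\Lambda(z)=\frac{\eta\beta\ell}{(z-\beta)\big((z-\beta)^2+\beta\ell z\big)}=\xi\prod_{i=1}^3\frac{1-p_i}{z-p_i},\qquad \xi:=\frac{\beta\ell}{\eta^2+\beta\ell}\in(0,1).$$
Its poles $p_i$ are $\beta$ and $\beta e^{\pm\mathrm i\vartheta}$, where $2-2\cos\vartheta=\ell$. They are also the eigenvalues of the filter, and their mutual distances are at least $\beta\sqrt\ell$.

If $|z|\ge1-\eta/2$, all three distances $|z-p_i|$ are at least $\eta/2$, and at least two are at least $\beta\sqrt\ell/2$. Since $\beta\ge1/2$,
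$$|\Lambda(z)|\le24\,\xi\qquad\text{for }|z|\ge1-\eta/2.\tag{6}$$
Since $|1-p_i|\ge\eta$, the product form also gives
$$\Lambda(z)=\xi\big(1+O(|z-1|/\eta)\big)\qquad\text{for }|z-1|\le\eta/2.\tag{7}$$

**The closed loop.** Let $z$ be an eigenvalue of this mode with $|z|\ge1-\eta/2$, and put $\sigma=(z-1)/(\delta\eta)$. In a corresponding eigenvector, each filter state is determined by its input. Thus $(\mu,\psi)\ne0$ and
$$\sigma\mu=\Lambda\psi,\qquad \sigma\psi=-\Lambda^2\mu-(\varepsilon\Lambda+\Lambda^2)\psi .$$
It follows that
$$\sigma^2+(\varepsilon\Lambda+\Lambda^2)\sigma+\Lambda^3=0 .$$
By (6), $|\sigma|\le C$. Also $\sigma\ne0$, because $\Lambda(1)=\xi>0$.

For small $\delta$, (7) gives $\Lambda=\xi(1+O(\delta|\sigma|))$. Put $\Gamma=\varepsilon\xi+\xi^2$, so that $\xi^3\le\Gamma\le2$. The error in $\Lambda^3$ is $O(\delta|\sigma|\Gamma)$ and can be absorbed into the middle coefficient. We obtain
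$$\sigma^2+\tilde\Gamma\sigma+\xi^3=0,\qquad|\tilde\Gamma-\Gamma|\le C\delta\Gamma\le\Gamma/2,\tag{8}$$
for a complex number $\tilde\Gamma$.

Both roots of this quadratic have modulus at most $|\tilde\Gamma|+\xi^{3/2}$, so $|\sigma|^2+\xi^3\le C\Gamma$. Dividing (8) by $\sigma$ and taking real parts gives
$$-\operatorname{Re}\sigma\ge\frac{\Gamma|\sigma|^2}{2(|\sigma|^2+\xi^3)}\ge c|\sigma|^2.\tag{9}$$
For small $\delta$, therefore,
$$1-|z|^2=-2\delta\eta\operatorname{Re}\sigma-\delta^2\eta^2|\sigma|^2\ge-\delta\eta\operatorname{Re}\sigma>0 .$$
Every mode with $\ell>0$ is thus Schur stable. At its equilibrium $o^{(2)}=o^{(3)}=0$ and $o^{(3)}=\xi(w-o^{(2)})$, so $w=0$. Since the algorithm is linear, (2) holds globally.

**The rate.** If $\ell\ge\kappa$, then $\varepsilon^2\le\xi$ and $\Gamma\le2\xi^{3/2}$. Both roots of (8) have modulus at most $4\xi^{3/2}$, and their product is $\xi^3$. Hence $|\sigma|\ge\xi^{3/2}/4$, and (9) gives
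$$1-|z|\ge\delta\eta\Gamma/68 .$$
If $\tau^2\ell\ge1$, then $\xi\ge1/3$ and $\Gamma\ge1/9$. Otherwise $\xi\ge\tau^2\ell/3$ and $\varepsilon\ge\tau\sqrt{\kappa/3}$, so $\Gamma\ge c\tau^3\ell\sqrt\kappa$. The eigenvalues not considered have modulus below $1-\eta/2$. This proves (3).

**Rings.** For (a), take $W=L/4$ and $\kappa=4/N^2$, and use $\ell_2=\sin^2(\pi/n)\ge4/n^2$.

For (b), take $W=K_h(L)$, where the polynomial $K_h$ of degree $h$ is defined by
$$K_h(\lambda(\omega))=\frac1{(h+1)^2}\sum_{i,j=0}^h\big(1-\cos((i-j)\omega)\big)=1-\frac{\sin^2((h+1)\omega/2)}{(h+1)^2\sin^2(\omega/2)}.$$
Its values on $[0,4]$ lie in $[0,1]$, and $K_h(0)=0$. The first expression is at least $ch^2\omega^2$ for $0\le\omega\le\pi/h$. The second is at least $1-4/\pi^2$ for $\pi/h\le\omega\le\pi$, because $(h+1)\sin(\pi/(2h))\ge\pi/2$.

Thus $\ell_2\ge\kappa:=ch^2/N^2$ on every ring of size at most $N$, and multiplication by $W$ takes $h$ rounds. Since $h\tau\le N$, (3) gives $S(\mathcal C_n)\le CN^3/(h^3\tau^2)$. ∎
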